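# Regularization and Parameter Choice without Assumptions on the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Bakushinskii veto, a method that ignores the noise level cannot converge for all solutions and all noise. The usual way out is to restrict the noise. We leave the noise free and draw the solution from an unknown prior. For a closed family of Gaussian or log-concave priors, the veto can be escaped with probability arbitrarily close to one if and only if the equation is well-posed on the family of priors. Otherwise no probability above 1/2 can be guaranteed. For priors with geometrically decaying bias we give a stopping rule which satisfies an oracle inequality for all noise vectors simultaneously. For priors of Matérn type, one filter which knows neither the prior nor the noise level asymptotically attains the minimax error of methods which know both, including the constant. The guarantees hold outside a set of solutions of prescribed small probability, and this probability cannot be zero.

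AMS classification scheme numbers: 65J20, 65J22, 62C12, 60B11

## 1. Introduction

Let $A$ be a compact linear operator on a Hilbert space, and suppose that $x$ is to be recovered from

$$y=Ax+e .$$

A regularization method converges as $\|e\|\to0$ if its parameter is suitably tied to a known bound $\delta\ge\|e\|$ [1]. Bakushinskii [2] showed that, without such a bound, every method fails for some $x$ and some arbitrarily small $e$. Nevertheless rules without a noise level are in constant use.

Bauer [3] asked whether the counterexamples are rare. He proposed to draw $x$ from a Gaussian prior which is unknown apart from general properties. He also took the noise to be Gaussian, but remarked that his basic error decomposition needs only one of the two to be random. We follow this remark and ask what can be achieved if only the solution is random.

The convergence theorems for such rules that we know of rely on information about the noise. Bauer and Reiß [4] proved an oracle inequality for quasi-optimality in the model of [3], for independent Gaussian noise whose propagated variance grows geometrically. The deterministic theory uses noise conditions of Muckenhoupt type [5, 6, 7], and noise conditions remain standard in current work [8]. Other results use white noise [9, 10] or repeated measurements [11]. For unrestricted noise, Raus and Hämarik [12] showed that some local minimizer of the quasi-optimality function is good up to a logarithmic factor, but this does not tell which one. On a known compact set of solutions the classical quasi-solutions converge without $\delta$ [13], but they need not adapt to the smoothness of $x$.

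We prove three results, for every injective compact $A$ and with no condition on the noise.

- Theorem 4.1 determines when the counterexamples can be made rare. For a closed family of priors this is possible exactly when the law of $x$ depends continuously on the law of $Ax$. In particular it is impossible for the whole class of priors in [3].
- Theorem 5.2 treats priors which satisfy the bias condition of [4] with given constants. With probability $1-\beta$, an explicit stopping rule is within a constant of the best spectral cut-off for every noise vector, even one chosen with knowledge of $x$.
- Theorem 6.2 treats power-law and Matérn priors of unknown amplitude, correlation length and smoothness. For noise which does not depend on $x$, the constant in the oracle inequality tends to one. As a consequence, knowledge of the noise level and of the prior is asymptotically of no value (Corollary 6.3).

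Several tools are taken from earlier work. The self-similarity used in Section 5 is a form of the regularity conditions in [5, 6] and of the polished tail condition in [14]. Our stopping rule is a mirror image of Lepskii's principle [15], and the quotient it monitors appears in the a posteriori estimates of [12]. Blockwise shrinkage and its comparison with monotone filters are known for Gaussian noise of known level [16]. The setting of a random solution with bounded noise of known level is studied in [17], and our lower bound follows Pinsker's argument [18].

## 2. Prior Assumptions

### 2.1. Operator

Let $\mathcal X$ be a real Hilbert space with orthonormal basis $(u_k)_{k\ge1}$, and let

$$Au_k=\sigma_ku_k,\qquad \sigma_1\ge\sigma_2\ge\dots>0,\qquad \sigma_k\to0 .$$

The singular value decomposition reduces any compact operator of infinite rank to this form. No rate of decay is assumed.

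We write $x_k=\langle x,u_k\rangle$ and $x_I=\sum_{k\in I}x_ku_k$. The projection onto the first $m$ coordinates is $P_m$, and $Q_m=\mathrm{Id}-P_m$. We use the blocks

$$B_n=\{k:\ 4^n\le k<4^{n+1}\},\qquad n\ge0 .$$

### 2.2. Equation and noise

Division by $\sigma_k$ turns the data into

$$z_k=x_k+\eta_k,\qquad z_k=y_k/\sigma_k,\quad \eta_k=e_k/\sigma_k .$$

In Sections 3 and 4 the noise $e$ is any element of $\mathcal X$. In Sections 5 and 6 it may be any real sequence, so white noise is included.

### 2.3. The solution

A prior is a Borel probability measure $\mu$ on $\mathcal X$ with finite second moment. We write $A\mu$ for the law of $Ax$ and $\Rightarrow$ for weak convergence. For a bounded operator $T$ on $\mathcal X$ put

$$|T|_\mu=\Big(\int\|Tx\|^2\,d\mu\Big)^{1/2}.$$

A prior is *diagonal* if, as in [3], the $x_k\sim\mathcal N(0,\gamma_k^2)$ are independent, with $\gamma_k>0$.

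**Definition 2.1 (Families of priors)** *A nonempty family $\Pi$ of priors is called*

- regular *if there is $c_0$ such that for all $\mu\in\Pi$, all bounded $T$ and all $t>0$*
$$\mu\big(\|Tx\|<t\,|T|_\mu\big)\le c_0t; \tag{1}$$
- closed *if it contains every probability measure $\mu$ on $\mathcal X$ such that $A\mu_n\Rightarrow A\mu$ for some $\mu_n\in\Pi$;*
- stable at $\mu\in\Pi$ *if $\mu_n\in\Pi$ and $A\mu_n\Rightarrow A\mu$ imply $\mu_n\Rightarrow\mu$.*

**Remark**

Every family of Gaussian measures, with arbitrary means and covariances, is regular with $c_0=2$. Indeed, write $Z=\|Tx\|^2=\sum(a_i+s_i\zeta_i)^2$ with independent standard normal $\zeta_i$. Since $e^{-u}\le(1+2u)^{-1/2}$ for $u\ge0$,

$$\mathbb Ee^{-\lambda Z}\le\prod_i\big(1+2\lambda(a_i^2+s_i^2)\big)^{-1/2}\le(1+2\lambda\mathbb EZ)^{-1/2}.$$

Markov's inequality with $\lambda=1/(2t^2\mathbb EZ)$ gives (1).

Families of log-concave measures are regular too. By [19, Theorem 8] there is an absolute constant $C$ with $\mathbb P(|p|\le t^2\mathbb E|p|)\le Ct$ for every polynomial $p$ of degree at most two in a finite-dimensional log-concave vector, provided $\mathbb E|p|>0$. Apply this to $\|P_mTx\|^2$ and let $m\to\infty$.

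### 2.4. Regularization

A *method* is any map $R:\mathcal X\to\mathcal X$. It receives the data and nothing else.

**Definition 2.2 (Convergence set and value)** *Put*

$$\mathcal C(R)=\Big\{x:\ \lim_{\delta\to0}\ \sup_{\|e\|\le\delta}\|R(Ax+e)-x\|=0\Big\},\qquad v(\Pi)=\sup_R\ \inf_{\mu\in\Pi}\mu(\mathcal C(R)).$$

Thus $x\in\mathcal C(R)$ means that $R$ is continuous at $Ax$ and $R(Ax)=x$. The points of continuity of any map form a $G_\delta$ set, on which the map is continuous. Hence $\mathcal C(R)$ is a Borel set.

The veto says that $\mathcal C(R)\ne\mathcal X$. Its counterexamples can be made rare, uniformly over $\Pi$, exactly if $v(\Pi)=1$.

## 3. First Considerations

We first show why an exceptional set of positive probability is needed.

**Lemma 3.1 (Exceptions are unavoidable)** *Let $R$ be a method.*

(a) *If $R(Ax)=x$ on a dense subset of an open ball, then this ball does not meet $\mathcal C(R)$. In particular $\mathcal C(R)$ is nowhere dense, and $\mu(\mathcal C(R))<1$ for every prior of full support.*

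(b) *If $R$ is Borel and the prior is diagonal, then $\sup_{\|e\|\le\delta}\mathbb E\|R(Ax+e)-x\|^2$ does not tend to zero with $\delta$.*

**Proof**

(a) Let $x$ lie in the ball and let $\rho>0$ be small. Choose $x^{(n)}$ within $1/n$ of $x+\rho u_n$ with $R(Ax^{(n)})=x^{(n)}$. Then $Ax^{(n)}\to Ax$, but $R(Ax^{(n)})\not\to x$. The other statements follow because $R(Ax)=x$ on $\mathcal C(R)$.

(b) Unless $R(Ax)=x$ almost surely, the choice $e=0$ gives a positive lower bound. In the remaining case take $e=\delta u_k$. The laws of $x$ and $x+\delta\sigma_k^{-1}u_k$ are equivalent, so the error equals $\delta/\sigma_k$ almost surely. The supremum is then infinite. ∎

So a rule which reproduces almost all exact data, for a prior of full support, has an empty convergence set. A successful method must give up some solutions deliberately.

Call a set $S\subset\mathcal X$ *stable* if $x^{(n)},x\in S$ and $Ax^{(n)}\to Ax$ imply $x^{(n)}\to x$. Every $\mathcal C(R)$ is stable. The converse is a variant of the method of quasi-solutions [13].

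**Lemma 3.2 (Stable sets)** *Every nonempty stable set $S$ is contained in $\mathcal C(R)$ for a method of the form $R(y)=P_{m(y)}z$. Here $m(y)\in\mathbb N\cup\{\infty\}$ is a Borel function and $P_\infty=\mathrm{Id}$.*

**Proof**

Let $F$ be the closure of $AS$ and let $(s^{(i)})$ be a dense sequence in $S$. For $y\notin F$ let $R_0y$ be the first $s^{(i)}$ with $\|As^{(i)}-y\|\le2\operatorname{dist}(y,F)$. Put $R_0=A^{-1}$ on $F\cap A\mathcal X$ and $R_0=0$ on the rest of $F$.

Given $x\in S$ and $\theta>0$, choose $\rho>0$ such that $s\in S$ and $\|As-Ax\|<3\rho$ imply $\|s-x\|\le\theta$. Let $\|y-Ax\|<\rho$. If $y\notin F$, then $\|AR_0y-Ax\|<3\rho$. If $y\in F$, then $y$ lies in the image of the closed ball of radius $\theta$ about $x$, because this image is compact. In both cases $\|R_0y-x\|\le\theta$. Hence $S\subset\mathcal C(R_0)$.

Put $m(y)=\infty$ if $y=AR_0y$. Otherwise $D=\inf_m\|P_mz-R_0y\|$ is positive or attained, and we let $m(y)$ be the first $m$ with $\|P_mz-R_0y\|\le2D$. For $\|y-Ax\|\le\delta$ this gives

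$$\|Ry-x\|\le3\|R_0y-x\|+2\inf_m\big(\|Q_mx\|+\delta/\sigma_m\big),$$

and the last term tends to zero with $\delta$. ∎

## 4. The Veto for Families of Priors

### 4.1. The dichotomy

**Theorem 4.1** *Let $\Pi$ be a regular family of priors.*

(a) *If $\Pi$ is closed and stable at all its members, then $v(\Pi)=1$. Spectral cut-off with a Borel parameter choice suffices.*

(b) *If $\Pi$ is unstable at some member, then $v(\Pi)\le1/2$.*

(c) *If $\Pi$ is unstable at every member, then $v(\Pi)=0$.*

*In particular, for a closed regular family,*

$$v(\Pi)>\tfrac12\quad\Longleftrightarrow\quad v(\Pi)=1\quad\Longleftrightarrow\quad\Pi\text{ is stable at all its members}.$$

For the family of all Dirac measures we recover the classical veto. The proof is divided into three lemmas.

**Lemma 4.2 (Tails)** *Let $\mu_n$ belong to a regular family and let $A\mu_n\Rightarrow A\mu$. Then $\mu_n\Rightarrow\mu$ if and only if*

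$$\lim_{m\to\infty}\limsup_{n\to\infty}|Q_m|_{\mu_n}=0 .$$

**Proof**

Since $P_mx$ is a continuous function of $Ax$, we have $P_m\mu_n\Rightarrow P_m\mu$. Replacing $x$ by $P_mx$ changes the $\mu_n$-integral of a bounded 1-Lipschitz function by at most $|Q_m|_{\mu_n}$. This proves sufficiency.

Conversely, a weakly convergent sequence is tight. So for $\theta>0$ there is $m$ with $\mu_n(\|Q_mx\|<\theta)\ge1/2$ for all $n$. By (1), $|Q_m|_{\mu_n}\le2c_0\theta$. ∎

### 4.2. Unstable families

**Lemma 4.3 (Loss of mass)** *Let $S$ be a stable Borel set, $F$ the closure of $AS$, and $\bar S=A^{-1}F$. Let $\mu_n$ belong to a regular family, with $A\mu_n\Rightarrow A\mu$ but $\mu_n\not\Rightarrow\mu$. Then*

$$\liminf_{n\to\infty}\mu_n(\bar S)\le\mu(\bar S)-\mu(S).$$

**Proof**

By Lemma 4.2 we may pass to a subsequence for which $|Q_{m_n}|_{\mu_n}\ge\tau>0$ with $m_n\to\infty$. Fix $\theta>0$ and a compact set $L\subset S$ with $\mu(L)\ge\mu(S)-\theta$.

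For $x\in L$ there is an open neighbourhood $U_x$ of $Ax$ such that $s\in S$ and $As\in U_x$ imply $\|s-x\|\le\theta$. This implication extends to $s\in\bar S$, because $A$ is injective and maps closed balls to closed sets. Put $U=\bigcup_{x\in L}U_x$.

For large $n$ we have $\sup_{x\in L}\|Q_{m_n}x\|<\theta$, and hence $\|Q_{m_n}s\|<2\theta$ on $\bar S\cap A^{-1}U$. By (1),

$$\mu_n(\bar S\cap A^{-1}U)\le2c_0\theta/\tau .$$

The set $F\setminus U$ is closed and does not meet $AL$. The portmanteau theorem gives

$$\limsup_n\mu_n(\bar S\setminus A^{-1}U)\le\mu(\bar S\setminus A^{-1}U)\le\mu(\bar S)-\mu(S)+\theta .$$

Add the two bounds and let $\theta\to0$. ∎

### 4.3. Stable families

**Lemma 4.4 (Typical solutions)** *Let $\Pi$ be regular, closed and stable at all its members, and let $t>0$. There are closed sets $T_\mu$ with $\mu(T_\mu)\ge1-(2c_0+1)t$ whose union over $\mu\in\Pi$ is stable.*

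**Proof**

Let $T_\mu$ consist of all $x$ which satisfy, for all $i,m\ge1$,

$$|P_m|_\mu>4^i\quad\Longrightarrow\quad\|P_mx\|\ge t2^i, \tag{2}$$

$$|Q_mA|_\mu>2^{-i}\quad\Longrightarrow\quad\|Q_mAx\|\ge t4^{-i}, \tag{3}$$

$$|Q_m|_\mu\le4^{-i}\quad\Longrightarrow\quad\|Q_mx\|\le2^{-i}/t. \tag{4}$$

Fix $i$. By monotonicity only one $m$ matters in each line: the smallest one satisfying the premise in (2) and (4), and the largest one in (3). By (1), each of (2) and (3) fails with probability at most $c_0t2^{-i}$. By Markov's inequality, (4) fails with probability at most $t2^{-i}$. Summation over $i$ gives the bound on $\mu(T_\mu)$.

Now let $x^{(n)}\in T_{\mu_n}$ and $Ax^{(n)}\to Ax$ with $x\in\mathcal X$. It suffices to find a subsequence converging to $x$.

Choose $i_0$ with $t2^{i_0}>\|x\|$. Since $P_mx^{(n)}\to P_mx$, (2) gives

$$\limsup_n|P_m|_{\mu_n}\le4^{i_0}\qquad\text{for every }m. \tag{5}$$

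The sequence $Ax^{(n)}$ is relatively compact. Hence for each $i$ there is $m$ with $\sup_n\|Q_mAx^{(n)}\|<t4^{-i}$, and (3) gives $\sup_n|Q_mA|_{\mu_n}\le2^{-i}$. Thus the measures $A\mu_n$ have bounded second moments and uniformly small tails in mean square. They are therefore tight, and along a subsequence $A\mu_n\Rightarrow\nu$.

By (5) and the portmanteau theorem,

$$\int\sum_{k\le m}y_k^2\sigma_k^{-2}\,d\nu(y)\le16^{i_0}\qquad\text{for every }m.$$

So $\nu(A\mathcal X)=1$, that is, $\nu=A\mu$ for a probability measure $\mu$ on $\mathcal X$. Closedness gives $\mu\in\Pi$, and stability gives $\mu_n\Rightarrow\mu$.

By Lemma 4.2 and (4), for every $i$ there is $m$ with $\limsup_n\|Q_mx^{(n)}\|\le2^{-i}/t$. Together with $P_mx^{(n)}\to P_mx$ this proves $x^{(n)}\to x$. ∎

**Proof of Theorem 4.1**

Part (a) follows from Lemmas 4.4 and 3.2. For (b) and (c) let $S=\mathcal C(R)$ and $p=\inf_{\mu\in\Pi}\mu(S)$, and put $q=\inf_{\mu\in\Pi}\mu(\bar S)\ge p$. At every point of instability $\mu$, Lemma 4.3 gives $q\le\mu(\bar S)-p$. One such point yields $p\le1-p$. If all members are such points, taking the infimum yields $q\le q-p$. ∎

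### 4.4. Considerations

The number $1/2$ is sharp. Let $\zeta$ be standard normal and let $\Pi$ consist of the laws of $\zeta u_1$ and of $\zeta u_1+u_n$, $n\ge2$. This family is closed, and unstable at its first member. The set

$$\{au_1:a>0\}\cup\{au_1+u_n:a<0,\ n\ge2\}$$

is stable and has probability $1/2$ under each member. Hence $v(\Pi)=1/2$.

The next result shows that the qualitative assumptions of [3] alone do not make the counterexamples rare.

**Corollary 4.5** *Let $\Pi$ consist of the diagonal priors for which $\gamma_k^2$ is a finite sum of terms $ak^{-s}$ with $a>0$ and $s>1$. Then $v(\Pi)=0$.*

**Proof**

Given $\mu\in\Pi$, add an independent centred Gaussian vector $h^{(n)}$ with independent coordinates of variances $n^{-1}k^{-1-1/n}$. The resulting prior $\mu_n$ lies in $\Pi$. For every $m$,

$$\mathbb E\|Ah^{(n)}\|^2\le\sigma_1^2m/n+2\sigma_{m+1}^2,\qquad|Q_m|^2_{\mu_n}\ge(m+1)^{-1/n}.$$

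The first bound gives $A\mu_n\Rightarrow A\mu$. The second and Lemma 4.2 give $\mu_n\not\Rightarrow\mu$. Apply Theorem 4.1(c). ∎

Some uniformity in the family is therefore necessary. In Section 5 it is a bound on the decay ratios, and in Section 6 it is a concavity condition.

## 5. Stopping Strategies

For $c\ge2$ let $\mathcal G(c)$ be the family of centred Gaussian priors whose covariance $\Gamma$ satisfies

$$\operatorname{diag}(\gamma_k^2)\le\Gamma\le c\operatorname{diag}(\gamma_k^2)$$

for some positive, nonincreasing, square summable sequence $\gamma$ with

$$(1+1/c)\,b_{n+1}\le b_n\le c\,b_{n+1},\qquad b_n=\sum_{k\ge4^n}\gamma_k^2,\quad n\ge0. \tag{6}$$

Condition (6) is the half of Assumption 2.1 in [4] that concerns the solution, for our blocks. The amplitude of the prior is unrestricted, and $\Gamma$ need not commute with $A$.

Write $\hat x_n=P_{4^n-1}z$. Then $\hat x_0=0$ and $\hat x_{n+1}-\hat x_n=z_{B_n}$.

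**Definition 5.1 (Reversed balancing)** *For $K\ge1$ let*

$$n_*=\sup\big\{n\ge1:\ \|\hat x_n-\hat x_i\|\le2K\|\hat x_i-\hat x_{i-1}\|\ \text{ for all }1\le i\le n\big\}.$$

The admissible $n$ form an initial interval. If $n_*=\infty$, then $z\in\mathcal X$ and we put $\hat x_\infty=z$.

Lepskii's principle tests a reconstruction against all less regularized ones, using known noise bounds. Here it is tested against all more regularized ones, using the quasi-optimality differences as bounds for the bias.

**Theorem 5.2** *For $c\ge2$ and $\beta\in(0,1)$ there is $K=K(c,\beta)$ with the following property. Under every prior in $\mathcal G(c)$, with probability at least $1-\beta$, the inequality*

$$\|\hat x_{n_*}-x\|\le6K^3\inf_{m\ge3}\|P_mz-x\| \tag{7}$$

*holds for all noise sequences simultaneously.*

The infimum is at most $\inf_{m\ge3}(\|Q_mx\|+\|e\|/\sigma_m)$. So these $x$ belong to the convergence set of the rule, and $v(\mathcal G(c))=1$.

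Put $\tau_n=\|Q_{4^n-1}x\|$. We call $x$ *$K$-self-similar* if

$$\tau_{n+1}\le K\|x_{B_n}\|\quad\text{and}\quad\tau_n\le K\tau_{n+1}\qquad\text{for all }n\ge0 .$$

The theorem follows from the next two lemmas.

**Lemma 5.3 (Self-similarity ⇒ Oracle inequality)** *If $x$ is $K$-self-similar, then (7) holds for every noise sequence.*

**Proof**

Let $m\ge3$ and choose $n\ge1$ with $4^n-1\le m<4^{n+1}-1$. Put $E=\|P_mz-x\|$ and $p=\|P_{4^n-1}\eta\|$. Since $E^2=\|P_m\eta\|^2+\|Q_mx\|^2$, we have $p\le E$ and $\tau_{n+1}\le E$. Hence $\tau_n\le KE$ and $\tau_{n-1}\le K^2E$.

*Case 1: $n\le n_*$.* By the definition of $n_*$,

$$\|\hat x_{n_*}-x\|\le\|\hat x_n-x\|+2K\|z_{B_{n-1}}\|\le p+\tau_n+2K(p+\tau_{n-1})\le6K^3E .$$

*Case 2: $n>n_*$.* The test for $n_*+1$ fails at some $i\le n_*$. Therefore

$$\tau_i+p\ge\|\hat x_{n_*+1}-\hat x_i\|>2K\|z_{B_{i-1}}\|\ge2\tau_i-2Kp .$$

So $\tau_{n_*}\le\tau_i\le(2K+1)p$, and the error is at most $p+\tau_{n_*}\le(2K+2)E$. ∎

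**Lemma 5.4 (Self-similarity is typical)** *There is $K(c,\beta)$ such that, under every prior in $\mathcal G(c)$, $x$ is $K$-self-similar with probability at least $1-\beta$.*

**Proof**

Put $S_n=b_n-b_{n+1}$ and $Z_n=\|x_{B_n}\|^2$. Then $S_n\le\mathbb EZ_n\le cS_n$, and (6) gives $b_{n+1}\le cS_n$. For $n\ge1$ the covariance of $x_{B_n}$ has norm at most

$$c\gamma_{4^n}^2\le\frac{c\,b_{n-1}}{3\cdot4^{n-1}}\le\frac{c^2(c+1)S_n}{3\cdot4^{n-1}}\le2c^34^{-n}S_n .$$

The variance of $Z_n$ is at most twice this norm times $\mathbb EZ_n$. Chebyshev's inequality gives

$$\mathbb P\big(|Z_n-\mathbb EZ_n|>\mathbb EZ_n/2\big)\le16c^34^{-n}.$$

Choose $n_0$ so that these bounds sum to at most $\beta/2$ over $n>n_0$. For $n\le n_0$, (1) and Markov's inequality give $\mathbb P(Z_n\notin[S_n/L,LS_n])\le2L^{-1/2}+c/L$.

Thus, for some $L=L(c,\beta)\ge2c$, with probability at least $1-\beta$ we have $S_n/L\le Z_n\le LS_n$ for all $n$. On this event

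$$\tau_{n+1}^2\le Lb_{n+1}\le cL^2Z_n,\qquad\tau_n^2\le Lb_n\le cL^2\tau_{n+1}^2 .$$

Take $K=L\sqrt c$. ∎

## 6. Optimal Constants

### 6.1. Requirements

For $c\ge0$ let $\mathcal M(c)$ be the family of diagonal priors for which there is a function $g:[1,\infty)\to(0,\infty)$ such that

- $\log g(k)$ is a concave function of $\log k$, whose slope tends to a limit $-s$ with $1<s<\infty$;
- $|\log(\gamma_k^2/g(k))|\le c/(n+1)$ for $k\in B_n$.

Already $\mathcal M(0)$ contains all power laws and all spectra of Matérn type,

$$\gamma_k^2=a\,(\kappa^2+k^{2/d})^{-sd/2},\qquad a>0,\quad\kappa\ge0,\quad s>1,\quad d\ge1,$$

with no bounds on the parameters.

### 6.2. The filter

By concavity, a power law fitted to $g$ at two frequencies lies above $g$ at all higher frequencies. We use this to bound the energy of the signal from above, and attribute any excess in the data to the noise.

Cut $B_n$ into $2^n$ consecutive *cells* of $3\cdot2^n$ indices each. Fix $K\ge\max(1,2c)$ and put $t_n=K/(n+1)$.

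**Definition 6.1 (Extrapolation filter)** *For $n\ge3$ put $n'=\lfloor n/2\rfloor$. If $z_{B_n}$ and $z_{B_{n'}}$ are nonzero, let $g_n(k)=ak^{-b}$, with $a>0$ and $b\in\mathbb R$, be determined by*

$$\frac1{|B_{n'}|}\sum_{k\in B_{n'}}\frac{z_k^2}{g_n(k)}=e^{2t_{n'}},\qquad\frac1{|B_n|}\sum_{k\in B_n}\frac{z_k^2}{g_n(k)}=e^{-2t_n}. \tag{8}$$

*Otherwise let $g_n=\infty$. For a cell $I\subset B_j$ put*

$$U_I=e^{2t_j}\,|I|\,\max_{k\in I}\ \min_{3\le n<j}g_n(k),\qquad\lambda_I=\min\Big\{1,\frac{U_I}{\|z_I\|^2}\Big\}.$$

*An empty minimum is $\infty$, and $\lambda_I=1$ if $z_I=0$. Finally $\hat x=\sum_I\lambda_Iz_I$ if this series converges in $\mathcal X$, and $\hat x=0$ otherwise.*

System (8) has exactly one solution. Indeed, all indices in $B_n$ exceed those in $B_{n'}$, so the quotient $\sum_{B_n}k^bz_k^2\big/\sum_{B_{n'}}k^bz_k^2$ increases strictly from $0$ to $\infty$ as $b$ runs through $\mathbb R$.

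### 6.3. Results

Let $\Lambda$ be the set of nonincreasing sequences $f$ with values in $[0,1]$. It contains the filters of spectral cut-off, of Tikhonov regularization of every order, and of Landweber iteration with step size at most $\sigma_1^{-2}$. For a given noise sequence, the best mean square error among the estimators $(f_kz_k)_k$ is

$$r_*(\eta)=\min_{f\in\Lambda}\sum_k\big((1-f_k)^2\gamma_k^2+f_k^2\eta_k^2\big). \tag{9}$$

The minimum exists by compactness of $\Lambda$ under pointwise convergence and Fatou's lemma. The minimizing filter depends on both the prior and the noise.

**Theorem 6.2** *For $c\ge0$ and $\beta\in(0,1)$ there is $K=K(c,\beta)$ with the following property. For every prior $\mu\in\mathcal M(c)$ there is a Borel set $\Omega$ with $\mu(\Omega)\ge1-\beta$ such that:*

(a) *There are $C,r_0>0$, depending only on $\mu$ and $K$, with*
$$\|\hat x-x\|^2\le C\,r_*(\eta)$$
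*for all $x\in\Omega$ and all $\eta$ with $r_*(\eta)<r_0$.*

(b) *For every $\theta>0$ there is $r_\theta>0$ such that every fixed $\eta$ with $r_*(\eta)<r_\theta$ satisfies*
$$\mathbb E\big[\|\hat x-x\|^2\,\big|\,\Omega\big]\le(1+\theta)\,r_*(\eta),\qquad\mathbb P\big(\|\hat x-x\|^2>(1+\theta)\,r_*(\eta)\,\big|\,\Omega\big)\le\theta .$$

For the classical noise model put

$$\mathcal E(\delta)=\min_{h\ge0}\Big\{\sum_k(1-h\sigma_k)_+^2\gamma_k^2+\delta^2h^2\Big\}.$$

**Corollary 6.3 (Bounded noise)** *In the situation of Theorem 6.2, $\Omega$ lies in the convergence set of the extrapolation filter. As $\delta\to0$,*

$$\sup_{\|e\|\le\delta}\mathbb E\big[\|\hat x-x\|^2\,\big|\,\Omega\big]\ \sim\ \mathcal E(\delta)\ \sim\ \inf_R\ \sup_{\|e\|\le\delta}\mathbb E\big[\|R(Ax+e)-x\|^2\,\big|\,\Omega\big].$$

*Here $\sim$ means that the quotient tends to one, and $R$ runs over all Borel maps, which may depend on $\delta$ and $\mu$. The second relation also holds without conditioning on $\Omega$.*

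For example, if $\sigma_k=k^{-a}$ and $\gamma_k^2=k^{-s}$, then $\mathcal E(\delta)$ is of order $\delta^{2(s-1)/(s-1+2a)}$. The same filter is also efficient in the noise model of [3], whatever the colour of the noise.

**Corollary 6.4 (Gaussian noise)** *In the situation of Theorem 6.2, let the $\eta_k\sim\mathcal N(0,\delta^2\nu_k)$ be independent of each other and of $x$. Let $\nu_k>0$ be nondecreasing and $\gamma_k$ nonincreasing. Write*

$$\mathcal B(\delta)=\sum_k\frac{\gamma_k^2\,\delta^2\nu_k}{\gamma_k^2+\delta^2\nu_k}$$

*for the Bayes risk. Then $\mathbb P\big(\|\hat x-x\|^2>(1+\theta)\mathcal B(\delta)\,\big|\,\Omega\big)\to0$ as $\delta\to0$, for every $\theta>0$.*

### 6.4. Abbreviations

Fix $\mu\in\mathcal M(c)$ and its function $g$. Let $\Omega$ be the set of $x$ such that

$$e^{-t_n}\le\frac1{|I|}\sum_{k\in I}\frac{x_k^2}{g(k)}\le e^{t_n}\qquad\text{for all }n\text{ and all cells }I\subset B_n. \tag{10}$$

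Chernoff's bound gives $\mathbb P(|\log(\chi^2_d/d)|>u)\le2e^{-d\phi(u)/2}$ with $\phi(u)=u-1+e^{-u}$. Since $K\ge2c$,

$$1-\mu(\Omega)\le\sum_{n\ge0}2^{n+1}\exp\Big(-\tfrac32\,2^n\phi\Big(\frac K{2n+2}\Big)\Big).$$

This series does not depend on $\mu$. It converges for $K=1$, and it tends to zero as $K\to\infty$ by dominated convergence. Choose $K$ so that it is at most $\beta$.

From now on $C$ denotes constants depending only on $\mu$, $g$ and $K$. Put $S_n=\sum_{k\in B_n}\gamma_k^2$. For a cell or block $I$ put

$$X_I=\|x_I\|^2,\qquad W_I=\|\eta_I\|^2,\qquad V_I=\|z_I\|^2 .$$

The assumptions on $g$ imply that it varies by a bounded factor on each block, and by a factor $1+O(2^{-n})$ on the union of a cell of $B_n$ and the next cell. They also imply $\gamma_k^2/g(k)\to1$ and $S_{n+1}/S_n\to4^{1-s}<1$. Hence there is $\rho\in(0,1)$ with

$$S_{n+1}\ge S_n/C,\qquad S_j\le C\rho^{2(j-n)}S_n\quad(j\ge n). \tag{11}$$

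For $x\in\Omega$ and a cell $I\subset B_n$, (10) gives

$$(1-C2^{-n})e^{-t_n}\le\frac{X_I}{|I|\max_Ig}\le e^{t_n},\qquad C^{-1}\le\frac{2^nX_I}{S_n}\le C. \tag{12}$$

Let $f$ attain the minimum in (9), and let $r>0$ be small with $r\ge r_*(\eta)$. Let $N$ be the largest $n$ with $S_{n+1}>4r$. Then $N\to\infty$ as $r\to0$, and $r/C\le S_N\le Cr$.

For $k\in B_n$ monotonicity of $f$ gives $(1-f_k)^2S_{n+1}\le r$. Taking $n=N$ shows that $f_k\ge1/2$ on $B_0\cup\dots\cup B_N$. With (11) we obtain

$$\sum_{n\le N}W_{B_n}\le4r,\qquad1-f_k\le C\rho^{N-n}\quad(k\in B_n,\ n\le N). \tag{13}$$

Finally put

$$\varepsilon_n=(W_{B_n}/S_n)^{1/2},\qquad w_n=\frac1{|B_n|}\sum_{k\in B_n}\frac{z_k^2}{g(k)} .$$

By (11) and (13), $\varepsilon_n\le C\rho^{N-n}$ for $n\le N$. By the triangle inequality, $\sqrt{w_n}$ differs from its value for $\eta=0$ by at most $C\varepsilon_n$. Hence there is an integer $H_0\ge1$, independent of $r$, $x$ and $\eta$, such that on $\Omega$

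$$|\log w_n|\le t_n+C\varepsilon_n\qquad(n\le N-H_0). \tag{14}$$

Below, $H\ge H_0$ is a fixed integer. Terms $o(1)$ refer to $r\to0$ and are uniform in $x\in\Omega$ and $\eta$. They may depend on $H$, whereas $C$ does not.

### 6.5. Results for arbitrary noise

**Lemma 6.5 (Extrapolation)** *Let $x\in\Omega$ and let $r$ be sufficiently small.*

(a) *If $3\le n\le3N/2$, $w_n>0$ and $k\in B_j$ with $j>n$, then*
$$\log\frac{g_n(k)}{g(k)}\ge(j-n+2)\min\{0,\ 2t_n+\log w_n\}.$$

(b) *For every cell $I\subset B_j$ with $j>N-H$,*
$$U_I\le X_I\exp\big(C\rho^H+o(1)(j-N+H)\big).$$

(c) *For $J=N-H$ and for $J=N+H$,*
$$\sum_{j>J}\ \sum_{I\subset B_j}\|\lambda_Iz_I-x_I\|^2\le CS_J .$$

**Proof**

(a) Since $n'\le3N/4$, (14) applies to $n'$, and $g_n$ is finite. The function $D=\log(g_n/g)$ is convex in $\log k$.

By (8), the number $e^{-2t_n}/w_n$ is a weighted mean of $e^{-D(k)}$ over $B_n$, with weights $z_k^2/g(k)$. The same holds for $e^{2t_{n'}}/w_{n'}$ over $B_{n'}$. So there are real numbers $k_1\in[4^{n'},4^{n'+1})$ and $k_2\in[4^n,4^{n+1})$ with

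$$D(k_1)=-2t_{n'}+\log w_{n'},\qquad D(k_2)=2t_n+\log w_n .$$

We have $\varepsilon_{n'}\le C\rho^{N/4}$ and $t_{n'}\ge K/(N+1)$. Thus (14) gives $D(k_1)\le0$ for small $r$. For $k\ge k_2$ convexity now yields

$$D(k)\ge D(k_2)\Big(1+\frac{\log(k/k_2)}{\log(k_2/k_1)}\Big).$$

Since $k_2/k_1\ge4$ and $k/k_2\le4^{j+1-n}$, this proves (a).

(b) Take $n=N-H$. By (14), $D(k_1)$ and $D(k_2)$ are bounded, and $D(k_2)\le C\rho^H+o(1)$. As $r\to0$, both $k_1$ and $k_2/k_1$ tend to infinity. Hence the slope of the chord of $D$ between $k_1$ and $k_2$, in the variable $\log k$, is $o(1)$.

On $[k_1,\infty)$ the slope of $D$ varies by $o(1)$, because the slope of $\log g$ converges and that of $\log g_n$ is constant. So the slope of $D$ is $o(1)$ on this whole half-line. It follows that

$$D(k)\le C\rho^H+o(1)(j-n)\qquad(k\in B_j,\ j>n).$$

The definition of $U_I$ and (12) give (b).

(c) Since $\lambda_I^2V_I\le U_I$, each summand is at most $2U_I+2X_I$. For small $r$ and $j>J$, part (b) gives $U_I\le C\rho^{-(j-J)}X_I$. By (11) and (12) the sum is at most $C\sum_{j>J}\rho^{j-J}S_J$. ∎

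In particular the series defining $\hat x$ converges.

**Proof of Theorem 6.2(a)**

By Lemma 6.5(c) with $H=H_0$, the blocks $j>N-H_0$ contribute at most $Cr$ to the squared error.

Let $I\subset B_j$ with $j\le N-H_0$. By (14), Lemma 6.5(a) and (12),

$$U_I\ge e^{-\Delta_j}X_I,\qquad\Delta_j=C\max_{n<j}(j-n+2)\varepsilon_n,\quad\Delta_0=0 .$$

Therefore

$$1-\lambda_I\le\Delta_j+(1-X_I/V_I)_+\le\Delta_j+2\sqrt{W_I/X_I},$$

where we used $\sqrt{V_I}\le\sqrt{X_I}+\sqrt{W_I}$. Consequently

$$\|\lambda_Iz_I-x_I\|\le\sqrt{W_I}+(1-\lambda_I)\sqrt{X_I}\le3\sqrt{W_I}+\Delta_j\sqrt{X_I}.$$

We square and sum over these cells. By (11), (12) and (13) the result is at most

$$72r+C\sum_{n\le N}W_{B_n}\sum_{j>n}(j-n+2)^2\frac{S_j}{S_n}\le Cr .$$

Take $r=r_*(\eta)$, or let $r\to0$ if $r_*(\eta)=0$. ∎

### 6.6. Results for noise independent of the solution

**Proof of Theorem 6.2(b)**

By part (a) we may assume $r=r_*(\eta)>0$.

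*Step 1: Near orthogonality.* Let $\Omega'$ be the set of $x\in\Omega$ with

$$|\langle x_I,\eta_I\rangle|\le j^{-2}\sqrt{X_IW_I}\qquad\text{for all cells }I\subset B_j,\ j\ge\sqrt N. \tag{15}$$

The inner product is centred Gaussian with variance at most $W_I\max_I\gamma_k^2$. On $\Omega$ we have $X_I\ge C^{-1}2^j\max_I\gamma_k^2$. Hence

$$\mu(\Omega\setminus\Omega')\le\sum_{j\ge\sqrt N}2^{j+1}\exp\big(-2^j/(Cj^4)\big)=o(1). \tag{16}$$

Let $x\in\Omega'$. For the cells in (15) put $\lambda_I^\circ=X_I/(X_I+W_I)$ and

$$q_I(\lambda)=(1-\lambda)^2X_I+\lambda^2W_I=(X_I+W_I)\big(\lambda_I^\circ(1-\lambda_I^\circ)+(\lambda-\lambda_I^\circ)^2\big).$$

Then (15) implies, for $0\le\lambda\le1$,

$$|V_I-X_I-W_I|\le j^{-2}(X_I+W_I),\qquad\|\lambda z_I-x_I\|^2\le(1+j^{-2})\,q_I(\lambda). \tag{17}$$

*Step 2: The signal is not underestimated.* For $n\ge\sqrt N$ and small $r$, (17) and (12) give

$$w_n\ge(1-n^{-2})(1-C2^{-n})e^{-t_n}\ge e^{-2t_n}.$$

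For $n<\sqrt N$ the bound $w_n\ge e^{-2t_n}$ follows from (14). Since $N+H\le3N/2$ for small $r$, Lemma 6.5(a) and (12) yield

$$U_I\ge e^{t_j}X_I\qquad(I\subset B_j,\ j\le N+H). \tag{18}$$

If also $j\ge\sqrt N$, then $e^{t_j}\ge1+j^{-2}$, and (17) gives $\lambda_I^\circ\le\lambda_I\le1$.

*Step 3: The blocks $j\le N-H$.* For $j<\sqrt N$ we have $W_I/X_I\le C2^j\rho^{2(N-j)}=o(t_j^2)$, uniformly in $j$. Thus $V_I\le e^{t_j}X_I$. By (18), $\lambda_I=1$, and the squared error on $I$ is $W_I$.

For $j\ge\sqrt N$, Step 2 gives $q_I(\lambda_I)\le q_I(1)=W_I$. Also $f_k^{-2}\le1+C\rho^H$ on all these blocks, by (13) and $f_k\ge1/2$. Their total contribution is therefore at most

$$\big(1+C\rho^H+o(1)\big)\sum_{j\le N-H}\ \sum_{k\in B_j}f_k^2\eta_k^2 .$$

*Step 4: The blocks $N-H<j\le N+H$.* Lemma 6.5(b) and (17) give $\lambda_I\le(1+\vartheta)\lambda_I^\circ$ with $\vartheta=C\rho^H+o(1)$. Together with $\lambda_I^\circ\le\lambda_I\le1$ this implies

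$$(\lambda_I-\lambda_I^\circ)^2\le\vartheta\lambda_I^\circ(1-\lambda_I^\circ),\qquad\text{so}\qquad q_I(\lambda_I)\le(1+\vartheta)\min_\lambda q_I(\lambda).$$

Let $I^+$ be the cell following $I$. By (12), $X_I\le(1+o(1))\sum_{k\in I^+}\gamma_k^2$. Insert into $q_I$ the value of $f$ at the last index of $I$. Monotonicity of $f$ gives

$$\min_\lambda q_I(\lambda)\le(1+o(1))\sum_{k\in I^+}(1-f_k)^2\gamma_k^2+\sum_{k\in I}f_k^2\eta_k^2 .$$

*Step 5: Summation.* The blocks $j>N+H$ contribute at most $CS_{N+H}\le C\rho^{2H}r$, by Lemma 6.5(c). Each term of (9) has been used at most once in Steps 3 and 4. Hence

$$\|\hat x-x\|^2\le\big(1+C\rho^H+o(1)\big)\,r\qquad\text{on }\Omega'.$$

On $\Omega\setminus\Omega'$ the squared error is at most $Cr$ by part (a), and this set has probability $o(1)$ by (16). Choose first $H$ large and then $r$ small. ∎

**Proof of Corollary 6.3**

Let $h$ attain the minimum in $\mathcal E(\delta)$ and put $f_k=\min(1,h\sigma_k)$. For $\|e\|\le\delta$ we have $\sum f_k^2\eta_k^2\le h^2\delta^2$. So this linear filter has mean square error at most $\mathcal E(\delta)$, and $r_*(\eta)\le\mathcal E(\delta)$. Since $\mathcal E(\delta)\to0$, Theorem 6.2 gives the convergence on $\Omega$ and the upper bounds.

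We prove the lower bound for any fixed Borel set $\Omega$ of positive probability, including $\Omega=\mathcal X$. Put $a_k=(1-f_k)\gamma_k^2$. The minimizer $h$ is positive, and differentiation in $h$ gives $\sum\sigma_ka_k=h\delta^2$. Therefore

$$\sum_ka_k=\sum_k(1-f_k)^2\gamma_k^2+h\sum_k\sigma_ka_k=\mathcal E(\delta).$$

Monotonicity of $f$ gives

$$\frac{a_k}{\sum_ia_i}\le\frac{\gamma_k^2}{\sum_{i\ge k}\gamma_i^2}\le\frac Ck. \tag{19}$$

Moreover $h\to\infty$ as $\delta\to0$, so each fixed $a_k$ eventually vanishes. Thus $\max_ka_k=o(\mathcal E(\delta))$.

Fix $\theta\in(0,1/2)$. The numbers $v_k=\sigma_ka_k/h$ sum to $\delta^2$, so the set $L=\{k:v_k>\theta^3\delta^2\}$ has at most $\theta^{-3}$ elements. Let $e$ be independent of $x$, with independent coordinates $e_k\sim\mathcal N(0,(1-\theta)v_k)$ for $k\notin L$ and $e_k=0$ for $k\in L$. Then $\|e\|^2$ has mean at most $(1-\theta)\delta^2$ and variance at most $2\theta^3\delta^4$. Hence $\mathbb P(\|e\|>\delta)\le2\theta$.

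Given $y$, the coordinates of $x$ are independent Gaussians. Their variances $\tilde a_k$ vanish on $L$, and elsewhere

$$\tilde a_k=\frac{(1-\theta)a_k}{1-\theta(1-f_k)}\in[(1-\theta)a_k,\ a_k].$$

By Anderson's inequality [20], a Gaussian measure gives no ball more mass than the ball of the same radius about its mean. So for every Borel map $R$, with independent standard normal $\zeta_k$,

$$\mathbb P\big(\|Ry-x\|^2\le(1-2\theta)\mathcal E(\delta)\big)\le\mathbb P\Big(\sum_k\tilde a_k\zeta_k^2\le(1-2\theta)\mathcal E(\delta)\Big).$$

The sum on the right has mean at least $(1-\theta-o(1))\mathcal E(\delta)$ and variance $o(\mathcal E(\delta)^2)$. The probability therefore tends to zero. Averaging over the noise on the event $\|e\|\le\delta$, we obtain uniformly in $R$

$$\sup_{\|e\|\le\delta}\mathbb E\big[\|R(Ax+e)-x\|^2\,\mathbf 1_\Omega\big]\ge(1-2\theta)\,\mathcal E(\delta)\,\big(\mu(\Omega)-2\theta-o(1)\big).$$

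Divide by $\mu(\Omega)$ and let $\theta\to0$. ∎

**Proof of Corollary 6.4**

The Wiener filter $f_k=\gamma_k^2/(\gamma_k^2+\delta^2\nu_k)$ belongs to $\Lambda$. With $a_k=(1-f_k)\gamma_k^2$ we have $\sum a_k=\mathcal B(\delta)\to0$. For fixed $k$ we have $a_k\le\delta^2\nu_k$, whereas $\mathcal B(\delta)/\delta^2\to\sum\nu_k=\infty$. Together with (19) this gives $\max_ka_k=o(\mathcal B(\delta))$.

For this $f$, the sum in (9) has mean $\mathcal B(\delta)$ and variance at most $2\sum a_k^2=o(\mathcal B(\delta)^2)$. Thus, for every $\theta>0$, we have $r_*(\eta)\le(1+\theta)\mathcal B(\delta)$ with probability tending to one. Apply Theorem 6.2(b) conditionally on $\eta$. ∎

## 7. Conclusion

The suggestion of [3], that the counterexamples behind the Bakushinskii veto are rare, holds for unrestricted noise in a precise and limited sense. Under a prior of full support they always have positive probability. Over a closed regular family of priors this probability can be made uniformly small exactly when the family is stable. For the two families of Sections 5 and 6, giving up a small set of solutions removes the need for any noise condition. For priors of Matérn type, and noise which does not depend on the solution, ignorance of the noise level does not even affect the leading constant of the error.

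The constant one is asymptotic, and the speed at which it is approached depends on the prior. We have not optimized $K$ or tested the rules numerically, so their behaviour at moderate noise levels remains to be studied.
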